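# Efficient Semidefinite Programming over Gram Matrices with Pure Differential Privacy via Private Gaussian Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a concave score on a data-independent convex set of $n\times n$ positive semidefinite matrices with diagonal at most 1. Assume that it can be optimized efficiently and that one record changes it by at most 1. For every fixed $\gamma>0$, we give a polynomial-time algorithm with pure $\varepsilon$-differential privacy that releases every entry, to within $\gamma$, of a feasible matrix whose score is within $O(n\log^{10}n/\varepsilon)$ of the optimum. The standard efficient approach loses $O(n^2/\varepsilon)$, and a loss of $\Omega(n/\varepsilon)$ is unavoidable. We do not assume that near-optimal matrices are unique, sparse or of low rank, or that the score is a sum over records.

As a consequence, every constraint satisfaction problem with a fixed finite set of nonnegative payoff functions has a polynomial-time, purely private algorithm that comes arbitrarily close to the approximation ratio of Raghavendra's semidefinite program, with additive error $\tilde O(n/\varepsilon)$ on $n$ variables. Under the Unique Games Conjecture, this ratio is optimal even without privacy. Our main technique is a chain of logarithmically many $n$-dimensional exponential mechanisms that performs Gaussian rounding on a matrix which is never released.

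## 1 Introduction

Many of the best approximation algorithms solve a semidefinite program (SDP) and round the resulting Gram matrix. This paper asks what such algorithms must lose when the objective depends on sensitive data.

**Definition 1.1** (Pure differential privacy [DMNS06]). Two datasets are *neighbors* if they differ by adding or removing one record. An algorithm $A$ is $\varepsilon$-DP if $\Pr[A(D)\in S]\le e^{\varepsilon}\Pr[A(D')\in S]$ for all neighbors $D,D'$ and all events $S$.

Take Max-Cut on $n$ vertices, with one edge per record. The exponential mechanism [MT07] finds a cut within $O(n/\varepsilon)$ of the optimum, in exponential time. Applied to the Goemans–Williamson relaxation [GW95], it runs in polynomial time. It then samples about $n^2$ numbers, however, and its guarantee degrades to $O(n^2/\varepsilon)$.

Hopkins, Kamath and Majid [HKM22] avoid this cost for mean estimation. Their *Sum-of-Squares (SoS) exponential mechanism* keeps the lifted variables inside the score and samples only the first pseudo-moments. As they point out, this needs the rounding to be linear, and they knew of no generic private SDP solver. In Max-Cut, as in most optimization problems with many good solutions, the first pseudo-moments can vanish and the information is in the second. This leads to our question:

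> *Can the $n^2$ second moments of a near-optimal SDP solution be released in polynomial time, under pure DP, for the price of $n$ numbers?*

At constant entrywise accuracy, and up to logarithmic factors, they can. Let $\mathcal E_n=\{X\succeq0: X_{ii}\le1\text{ for all }i\}$, and let $\|\cdot\|_\infty$ denote the largest absolute entry.

**Definition 1.2** (Score). Let $K\subseteq\mathcal E_n$ be nonempty, compact, convex and independent of the data. A *score* assigns to each dataset $D$ a concave, upper semicontinuous function $F_D:K\to\mathbb R$, such that $|F_D-F_{D'}|\le1$ on $K$ for neighbors $D,D'$. It is *efficient* if $\max_{X\in K}F_D(X)+\langle Y,X\rangle$ can be computed to $b$ bits in time polynomial in $n$, $b$ and the lengths of $D$ and $Y$.

**Theorem 1.3** (Main theorem). *Let $n\ge3$, $\varepsilon\in(0,1]$ and $\gamma\in(0,1/2]$. For every efficient score there is an $\varepsilon$-DP algorithm, running in time $\mathrm{poly}(|D|,n,1/\varepsilon,1/\gamma)$, that outputs a matrix $Y$ with the following guarantee. With probability at least $0.95$, some $X\in K$ satisfies*
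$$\|X-Y\|_\infty\le\gamma\qquad\text{and}\qquad F_D(X)\ge\max_KF_D-O\!\left(\frac{n\log^{10}(n/\gamma)}{\gamma^{8}\,\varepsilon}\right).$$

The loss does not depend on the range or the Lipschitz constant of $F_D$. For small constant $\gamma$ and small $\varepsilon$, it must be $\Omega(n/\varepsilon)$ (Section 7). We do not know whether the logarithmic factors can be removed, and we have not optimized the exponents.

**Second moments for the SoS exponential mechanism.** The score may itself be the value of a large convex program. Suppose $\mathcal P_D$ is a system of polynomial inequalities in variables $(x,y)$ that includes $x_i^2\le1$, and set
$$F_D(X)=\max\{\tilde{\mathbb E}\,p_D(x,y):\ \tilde{\mathbb E}\text{ satisfies }\mathcal P_D,\ \tilde{\mathbb E}\,xx^\top=X\}.$$
An SoS proof of bounded sensitivity, in the sense of [HKM22], transforms only the variables $y$. It therefore shows that $F_D$ has sensitivity 1 and a data-independent domain. Provided the relaxation can be solved efficiently, Theorem 1.3 applies. No proof that good solutions cluster around one point is needed.

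**Approximation algorithms to private algorithms.** Fix a finite set $\Lambda$ of nonzero, rational payoff functions $[q]^k\to[0,1]$. A record applies one of them to $k$ of $n$ variables. Write $\mathrm{OPT}$ for the largest total payoff of an assignment. For weighted instances of total weight 1, write $\mathrm{opt}$ and $\mathrm{sdp}$ for the optimum and the value of the basic SDP of [Rag08, RS09]. Put
$$\alpha_\Lambda=\inf\frac{\mathrm{opt}}{\mathrm{sdp}},\qquad \mathrm{Gap}_\Lambda(c)=\inf\{\mathrm{opt}:\mathrm{sdp}\ge c\}.$$

**Theorem 1.4** (Every CSP). *Fix $\Lambda$ and $\eta>0$, and let $\varepsilon\in(0,1]$. There is an $\varepsilon$-DP algorithm, running in time $\mathrm{poly}(m,n,1/\varepsilon)$ on $m$ records, that with probability at least $0.9$ finds an assignment of total payoff at least*
$$(\alpha_\Lambda-\eta)\,\mathrm{OPT}-O_{\Lambda,\eta}(n\log^{10}n/\varepsilon).$$
*For each fixed $c$, there is also such an algorithm with payoff at least $(\mathrm{Gap}_\Lambda(c-\eta)-\eta)\,m-O_{\Lambda,\eta}(n\log^{10}n/\varepsilon)$ whenever $\mathrm{OPT}\ge cm$.*

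Raghavendra [Rag08] showed that, under the Unique Games Conjecture, beating $\alpha_\Lambda$ by any constant is NP-hard. For Max-Cut, Theorem 1.4 gives $0.878\,\mathrm{OPT}-\tilde O(n/\varepsilon)$ on every graph. The proof uses the non-private approximation algorithm as a black box (Theorem 6.1).

### 1.1 Related Work

| Approach | Additive loss | Privacy | Scope |
|---|---|---|---|
| Exponential mechanism on assignments [MT07] | $n/\varepsilon$ | Pure | Every CSP, exponential time |
| Log-concave sampling of the Gram matrix [BST14] | $n^2/\varepsilon$ | Pure | Concave scores |
| Noise on every edge weight [GRU12] | $n^{1.5}/\varepsilon$ | Pure | Cuts |
| Cut release [LM26] | $n\log n/\varepsilon$ | Approximate | Cuts |
| Sketch-and-decode [CSS26] | $n/\varepsilon$ | Pure | Max-Cut at constant threshold rank |
| This paper | $n\log^{10}n/\varepsilon$ | Pure | Efficient concave scores, every CSP |

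*Table 1. The last three rows also allow an arbitrarily small constant relative or entrywise error.*

The closest work is that of Chen, Sridharan and Steurer [CSS26]. They extend [HKM22] by sampling a low-dimensional linear sketch of an SDP solution and decoding it using low-rank or sparse structure. They note that worst-case Max-Cut has no such structure. Section 2 explains why a linear sketch cannot give Theorem 1.3. Convex scores are also used for estimation in [HKMN23].

Eliáš, Kapralov, Kulkarni and Lee [EKKL20] draw Gaussian samples from a regularized SDP solution to release cuts under approximate DP. We share that starting point, but our privacy argument is different. Dharangutte et al. [DLM+26] study private Max-CSP and prove, among other results, an $\Omega(n/\varepsilon)$ additive lower bound for weighted Max-Cut.

Several ingredients are borrowed. Maximizing over hidden variables to obtain a concave score is from [HKM22]. The regularizer $\operatorname{tr}X^{1/2}$ appears in [ALO15]. Our Markov kernel and its contraction property resemble those of the proximal sampler [LST21, CCSW22]. Boosting average error to worst-case error follows [DRV10, DNT14], and making a rounding algorithm oblivious to the instance follows [CV02].

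## 2 Techniques

**Why sketches are not enough.** Take any linear sketch of dimension at most $n(n-1)/4$. Among symmetric matrices with zero diagonal, its kernel has at least half the dimension. Projecting a suitable normalized coordinate matrix onto that kernel gives $H$ with $\|H\|_F\le1$ and an entry of size at least $1/(2\sqrt2)$. The matrices $I\pm H\in\mathcal E_n$ then have equal sketches and differ by $1/\sqrt2$ in an entry.

We use a nonlinear description instead. If $X^*$ is a near-optimal solution, then $O(\log n/\gamma^2)$ vectors $X^{*1/2}g$, with $g$ standard Gaussian, determine all its entries to within $\gamma$.

**Gaussian rounding as a linear system.** We smooth the score and add $2\lambda\operatorname{tr}X^{1/2}$. At the maximizer $X^*$, the gradient of the regularizer is $Q=\lambda X^{*-1/2}$. The vector $x^*=X^{*1/2}g$ therefore minimizes $\frac12x^\top Qx-\lambda\langle g,x\rangle$.

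We have no useful sensitivity bound on $Q$. However, $x^\top Qx$ is the marginal price of reserving a rank-one piece $c\,xx^\top$ of the solution. The finite price, divided by $c$, is convex in $x$. It has sensitivity $O(1/c)$ and differs from $x^\top Qx$ by an amount proportional to $c$.

**One scale at a time.** No single value of $c$ works. Large eigenvalues of $X^*$ are small eigenvalues of $Q$, and resolving them needs a small $c$. The noise then required for privacy overwhelms all other directions.

So we start with small $c$ and release a very noisy vector, which is accurate only along the top eigenvectors of $X^*$. We then double $c$, halve the noise, and use the previous output as an anchor that holds the resolved directions in place. After $O(\log n)$ steps, every direction is resolved.

In the analysis, the noise must be treated as random, since adversarial noise of the same size would be fatal. We compare the algorithm with an exactly Gaussian chain. The true steps are non-expansive in Wasserstein distance, so the comparison need only be made along the Gaussian trajectory.

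**From most rows to all rows.** The resulting Euclidean guarantee allows a few rows of the Gram matrix to be wrong. A further $n$-dimensional exponential mechanism identifies suspect rows and commits the score to the remaining entries. Reweighting and repeating covers every pair of indices.

## 3 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the entrywise $\ell_p$ norm, and $W_2$ for the quadratic Wasserstein distance. Absolute constants are denoted $C,C_1,C_2,\dots$. We drop the subscript $D$ when the dataset is fixed, and we use basic composition and post-processing freely.

**Fact 3.1** (Exponential mechanism [MT07]). If $S_D$ changes pointwise by at most $s$ between neighbors, then sampling with density proportional to $e^{S_D}$ is $2s$-DP.

**Fact 3.2.** If $S$ is concave and continuous on a convex body in $\mathbb R^n$, and $z$ has density proportional to $e^S$ there, then $\mathbb E[\max S-S(z)]\le n$.

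*Proof.* Let $f=\max S-S$ vanish at $z^*$, and let $Z(\beta)=\int e^{-\beta f}$. Substituting $z=z^*+u/\beta$ and using convexity shows that $\beta^nZ(\beta)$ is nondecreasing. Differentiate its logarithm at $\beta=1$. ∎

**Fact 3.3** (Transport inequalities [Tal96, OV00]).

(a) If $P^\circ$ is Gaussian with covariance at most $\sigma^2I$, then $W_2(P,P^\circ)^2\le2\sigma^2\,\mathrm{KL}(P\|P^\circ)$ for every $P$.

(b) If $V,V'$ are differentiable and $\alpha$-strongly convex, and $|\nabla V-\nabla V'|\le b$ everywhere, then the laws with densities proportional to $e^{-V}$ and $e^{-V'}$ are within $b/\alpha$ in $W_2$.

Part (b) combines Talagrand's inequality with the logarithmic Sobolev inequality.

We also use two standard facts from convex analysis. For $p\ge2$, the function $N=\|\cdot\|_p^2$ satisfies
$$N(u+v)\le N(u)+\langle\nabla N(u),v\rangle+(p-1)N(v).\tag{1}$$
The function $X\mapsto\operatorname{tr}X^{1/2}$ is concave and monotone on the positive semidefinite cone.

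## 4 Private Gaussian Rounding

In this section and the next we assume exact sampling. Section 5.4 removes this assumption.

**Theorem 4.1.** *Let $F$ be a score on $K\subseteq\mathcal E_n$, with $n\ge3$. Let $\gamma\in(0,1/2]$ and $\varepsilon_0>0$, let $T\ge\log_4(4n/\gamma^2)$ be an integer, and let*
$$\Delta\ge C_1\,\frac{nT^3\ln^3n}{\gamma^6\varepsilon_0}.$$
*There are $X'\in K$ and $X^*\succ0$, depending only on $F_D$, $\Delta$ and $\gamma$, with*
$$F(X')\ge\max F-3\Delta,\qquad\|X^*-X'\|_\infty\le2\gamma,$$
*such that the following holds. Algorithm 1 is $T\varepsilon_0$-DP for every input vector $g$, and for $g\sim\mathcal N(0,I)$ its output $y$ satisfies*
$$\mathbb E\,|y-X^{*1/2}g|^2\le4\gamma^2n.$$

### 4.1 The Regularized Solution

Let $p=2\ln n$, so that $\|H\|_\infty\le\|H\|_p\le e\|H\|_\infty$ for $n\times n$ matrices. Put $\lambda=\Delta/n$ and $L=e^2p\Delta/\gamma^2$. Define
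$$\Phi(X)=\max_{Z\in K}\Big[F(Z)-\frac{\Delta}{\gamma^2}\|X-Z\|_p^2\Big],\qquad R(X)=2\lambda\operatorname{tr}X^{1/2}.$$
The function $\Phi$ is finite and concave on all symmetric matrices, and it has sensitivity 1. Since $\Phi$ decays quadratically, $\Phi+R$ has a maximizer $X^*$ on the positive semidefinite cone. Let $X'\in K$ attain the maximum defining $\Phi(X^*)$.

**Lemma 4.2.** *We have $F(X')\ge\max F-3\Delta$ and $\|X^*-X'\|_\infty\le2\gamma$, so $X^*_{ii}\le2$ for all $i$. Moreover $X^*\succ0$, and $Q=\lambda X^{*-1/2}$ satisfies*
$$-L\|H\|_\infty^2\le\Phi(X^*+H)-\Phi(X^*)+\langle Q,H\rangle\le0\tag{2}$$
*for every symmetric $H$.*

*Proof.* Let $\rho=\|X^*-X'\|_p$. By Cauchy–Schwarz,
$$R(X^*)\le2\lambda\sqrt{n\operatorname{tr}X^*}\le2\Delta\sqrt{1+\rho}\le\Delta(2+\rho).$$
Comparing $X^*$ with a maximizer of $F$ gives
$$F(X')-\Delta\rho^2/\gamma^2+\Delta(2+\rho)\ge\max F.$$
Hence $(\rho/\gamma)^2\le2+\rho/\gamma$, so $\rho\le2\gamma\le1$. The first claims follow.

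Let $G$ be the gradient of $(\Delta/\gamma^2)\|\cdot\|_p^2$ at $X^*-X'$. Keeping $Z=X'$ and applying (1) gives
$$\Phi(X^*+H)\ge\Phi(X^*)-\langle G,H\rangle-L\|H\|_\infty^2.$$
This forces $-G$ to be the unique supergradient of the concave function $\Phi$ at $X^*$. Thus (2) holds with $G$ in place of $Q$.

If $X^*$ were singular, adding $tI$ would increase $R$ by at least $2\lambda\sqrt t$ and decrease $\Phi$ by $O(t)$, contradicting optimality. So $X^*\succ0$, and stationarity gives $G=\nabla R(X^*)=Q$. ∎

### 4.2 A Convex Surrogate with Bounded Sensitivity

For $c>0$ and $x\in\mathbb R^n$, define
$$V_c(x)=\max_{X\succeq c\,xx^\top}\big[\Phi(X)+R(X-c\,xx^\top)\big],\qquad E_c(x)=\frac{V_c(0)-V_c(x)}{2c}.$$

**Lemma 4.3.** *The function $V_c$ is concave and has sensitivity 1. For all $x$,*
$$0\le E_c(x)-\tfrac12x^\top Qx\le\tfrac12Lc\,\|x\|_\infty^4.$$

*Proof.* Sensitivity is inherited from $\Phi$. The map $(X,x)\mapsto X-c\,xx^\top$ is concave in the semidefinite order, and $R$ is concave and monotone. So the maximand is jointly concave on a convex set, and $V_c$ is concave.

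Note that $V_c(0)=\Phi(X^*)+R(X^*)$. For every feasible $X$, inequality (2) and concavity of $R$ give
$$\Phi(X)\le\Phi(X^*)-\langle Q,X-X^*\rangle,$$
$$R(X-c\,xx^\top)\le R(X^*)+\langle Q,X-X^*\rangle-c\,x^\top Qx.$$
Adding these proves the lower bound. For the upper bound, take $X=X^*+c\,xx^\top$ and apply the left inequality in (2). ∎

### 4.3 Algorithm

Set
$$\nu=\frac{\gamma\lambda}{\sqrt{32T}},\qquad\kappa_t=\frac{2^t\nu}{\sqrt n},\qquad\mu_t=\frac{\nu^2}{\kappa_t},\qquad c_t=\frac1{\varepsilon_0\mu_t}.$$

> **Algorithm 1** (private-rounding). Input: a score $F$ and a vector $g\in\mathbb R^n$.
>
> Let $y_0=0$. For $t=1,\dots,T$, sample $y_t\in\mathbb R^n$ with density proportional to $\exp(-U_t(y;y_{t-1})/\mu_t)$, where
> $$U_t(y;a)=\min_x\Big[E_{c_t}(x)-\lambda\langle g,x\rangle+\frac{\kappa_t}2|x-a|^2+\frac{\kappa_t}2|x-y|^2\Big].$$
> Output $y_T$.

Write $P_t(a)$ for the law of $y_t$ given $y_{t-1}=a$. The proof of Lemma 4.5 shows that $U_t$ is strongly convex in $y$, so this law is well defined and log-concave.

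### 4.4 Privacy Analysis

The term $V_{c_t}(0)/(2c_t)$ does not depend on $y$, so it cancels on normalization. The rest of $U_t/\mu_t$ has sensitivity $1/(2c_t\mu_t)=\varepsilon_0/2$. By Fact 3.1 each step is $\varepsilon_0$-DP, and the algorithm is $T\varepsilon_0$-DP.

### 4.5 The Gaussian Chain

Define $U_t^\circ$, $P_t^\circ$ and $y_t^\circ$ as above, with $\frac12x^\top Qx$ in place of $E_{c_t}(x)$. Let $x_t^\circ$ be the minimizer in $U_t^\circ(y_t^\circ;y_{t-1}^\circ)$. Put
$$x^*=\lambda Q^{-1}g=X^{*1/2}g.$$

**Lemma 4.4.** *For $g\sim\mathcal N(0,I)$, we have $\mathbb E|y_T^\circ-x^*|^2\le\gamma^2n$, and $\mathbb E\|x_t^\circ\|_\infty^4\le C\ln^2n$ for every $t$.*

*Proof.* Let $d_t=y_t^\circ-x^*$. Completing squares gives
$$d_t=\kappa_t(Q+\kappa_tI)^{-1}d_{t-1}+\xi_t,\qquad x_t^\circ-x^*=\kappa_t(Q+2\kappa_tI)^{-1}(d_{t-1}+d_t).$$
Here $\xi_t$ is an independent centered Gaussian with covariance
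$$\mu_t\big((Q+\kappa_tI)^{-1}+\kappa_t^{-1}I\big)\preceq\frac{2\mu_t}{\kappa_t}I=\frac{2\nu^2}{\kappa_t^2}I.\tag{3}$$
All these vectors are jointly Gaussian and centered. Their components along different vectors of an eigenbasis of $Q$ are independent.

Fix an eigenvector with eigenvalue $q$. The corresponding eigenvalue of $X^*$ is $\lambda^2/q^2$. Let $v_t$ be the variance of $d_t$ in this direction. We claim that
$$v_t\le\frac{2\nu^2}{\kappa_t^2}+\frac{8t\nu^2}{q^2}.\tag{4}$$
For $t=0$, we have $v_0=\lambda^2/q^2\le\operatorname{tr}X^*\le2n=2\nu^2/\kappa_0^2$. For the inductive step, the factor $\kappa_t/(q+\kappa_t)$ is at most both $\kappa_t/q$ and $1$. Therefore
$$v_t\le\frac{\kappa_t^2}{q^2}\cdot\frac{2\nu^2}{\kappa_{t-1}^2}+\frac{8(t-1)\nu^2}{q^2}+\frac{2\nu^2}{\kappa_t^2},$$
which is (4) because $\kappa_t=2\kappa_{t-1}$. Summing (4) over the eigenbasis,
$$\mathbb E|d_T|^2\le\frac{2n^2}{4^T}+\frac{8T\nu^2}{\lambda^2}\operatorname{tr}X^*\le\frac{\gamma^2n}2+\frac{\gamma^2n}2.$$

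Next, $B=\kappa_t/(q+2\kappa_t)$ is at most both $\kappa_t/q$ and $1/2$. By (4), the variance of $x_t^\circ-x^*$ in our direction is at most
$$2B^2(v_{t-1}+v_t)\le\frac{(20+8t)\nu^2}{q^2}\le\frac{\lambda^2}{q^2}.$$
So $x_t^\circ-x^*$ and $x^*$ both have covariance at most $X^*$. Each coordinate of $x_t^\circ$ is thus a centered Gaussian of variance at most 8. A union bound over the coordinates gives the fourth-moment estimate. ∎

### 4.6 Non-Expansion

**Lemma 4.5.** *For all $g,a,a'$, we have $W_2(P_t(a),P_t(a'))\le|a-a'|$.*

*Proof.* Write $\kappa=\kappa_t$ and
$$\phi(z)=\min_x\big[E_{c_t}(x)-\lambda\langle g,x\rangle+\kappa|x-z|^2\big].$$
Since $E_{c_t}$ is convex, the Moreau envelope $\phi$ is convex and differentiable, and its minimizer $\operatorname{prox}(z)$ is 1-Lipschitz in $z$. The parallelogram law gives
$$U_t(y;a)=\phi\Big(\frac{a+y}2\Big)+\frac\kappa4|y-a|^2,\qquad\nabla_yU_t(y;a)=\kappa\Big(y-\operatorname{prox}\Big(\frac{a+y}2\Big)\Big).$$
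Thus $U_t(\cdot\,;a)$ is $\kappa/2$-strongly convex. Replacing $a$ by $a'$ changes its gradient by at most $(\kappa/2)|a-a'|$. Apply Fact 3.3(b) to $U_t/\mu_t$. ∎

### 4.7 Accuracy Analysis

*Proof of Theorem 4.1.* Only the error bound remains. Fix $g$ and $a$, and let
$$G(y)=\frac{U_t(y;a)-U_t^\circ(y;a)}{\mu_t}.$$
Let $x^\circ(y)$ be the minimizer in $U_t^\circ(y;a)$. Using it as a candidate in $U_t(y;a)$, Lemma 4.3 gives
$$0\le G(y)\le\frac{Lc_t}{2\mu_t}\|x^\circ(y)\|_\infty^4.$$
The density of $P_t(a)$ relative to $P_t^\circ(a)$ is $e^{-G}/Z$, where $Z=\mathbb E_{P_t^\circ(a)}e^{-G}$. Since $G\ge0$, Jensen's inequality gives
$$\mathrm{KL}(P_t(a)\|P_t^\circ(a))\le-\ln Z\le\mathbb E_{P_t^\circ(a)}G.$$
By (3) and Fact 3.3(a),
$$W_2(P_t(a),P_t^\circ(a))^2\le\frac{2Lc_t}{\kappa_t}\,\mathbb E_{P_t^\circ(a)}\|x^\circ\|_\infty^4=\frac{2L}{\varepsilon_0\nu^2}\,\mathbb E_{P_t^\circ(a)}\|x^\circ\|_\infty^4.\tag{5}$$
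The prefactor is the same at every scale $t$.

Let $\omega_t(g)$ be the $W_2$ distance between the laws of $y_t$ and $y_t^\circ$ given $g$. Insert the intermediate law obtained by applying $P_t$ to $y_{t-1}^\circ$. Lemma 4.5 and the triangle inequality give
$$\omega_t(g)\le\omega_{t-1}(g)+\Big(\mathbb E\big[W_2(P_t(y_{t-1}^\circ),P_t^\circ(y_{t-1}^\circ))^2\,\big|\,g\big]\Big)^{1/2}.$$
Take $L^2$ norms over $g$ and sum over $t$. By (5) and Lemma 4.4,
$$\mathbb E\,\omega_T(g)^2\le T^2\cdot\frac{2CL\ln^2n}{\varepsilon_0\nu^2}=O\!\left(\frac{T^3n^2\ln^3n}{\gamma^4\varepsilon_0\Delta}\right)\le\gamma^2n,$$
provided $C_1$ is large enough. Combining this with the first part of Lemma 4.4 gives $(\mathbb E|y_T-x^*|^2)^{1/2}\le2\gamma\sqrt n$. ∎

## 5 Releasing Every Entry

This section proves Theorem 1.3. We obtain entrywise error $O(\gamma)$, and rescaling $\gamma$ gives the stated form. Set
$$J=\lceil4\ln(100n)\rceil,\qquad r=\Big\lceil\frac{\ln n}{\gamma^2}\Big\rceil,\qquad T=\Big\lceil\log_4\frac{8n}{\gamma^2}\Big\rceil,$$
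$$\varepsilon_1=\frac{\varepsilon}{4J},\qquad\varepsilon_0=\frac{\varepsilon_1}{rT},\qquad\Delta=\frac{2C_1nT^3\ln^3(2n)}{\gamma^6\varepsilon_0}.$$
We may assume $C_1\ge1$, so that $\Delta\ge2n/\varepsilon_1$.

### 5.1 Accuracy on Most Rows

**Lemma 5.1.** *Let $F$ be a score and $w$ a public, strictly positive probability vector on $[n]$. There is an $\varepsilon_1$-DP algorithm outputting $Y\in[-1,1]^{n\times n}$ with the following property. For some $X'\in K$ with $F(X')\ge\max F-3\Delta$, and some random $h^\circ\in[0,2]^n$,*
$$|X'_{ab}-Y_{ab}|\le h_a^\circ+h_b^\circ\ \text{ for all }a,b,\qquad\mathbb E\langle w,h^\circ\rangle\le C_2\gamma.$$

*Proof.* Replace each index $a$ by $\lceil nw_a\rceil$ copies, for a total of $n'\in[n,2n]$ indices. Duplicating rows and columns maps $K$ injectively and linearly into $\mathcal E_{n'}$, so $F$ becomes a score there.

Run Algorithm 1 on this score $r$ times, with independent Gaussian inputs $g_1,\dots,g_r$. This is $\varepsilon_1$-DP. Let $X'$ and $X^*$ be as in Theorem 4.1. Form two $n'\times r$ matrices, each scaled by $r^{-1/2}$. The first has the outputs as columns, and we call its rows $\hat v_u$. The second has columns $X^{*1/2}g_\ell$, and we call its rows $v_u$. Put
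$$e_u=|\hat v_u-v_u|,\qquad\zeta=\max_{u,u'}|\langle v_u,v_{u'}\rangle-X^*_{uu'}|.$$

Theorem 4.1 gives $\mathbb E\sum_ue_u^2\le4\gamma^2n'$. Each $\langle v_u,v_{u'}\rangle$ averages $r$ independent products of Gaussians of variance at most 2. Bernstein's inequality and a union bound therefore give $\mathbb E\zeta^2\le C\gamma^2$. Since $|v_u|^2\le2+\zeta$,
$$|X'_{uu'}-\langle\hat v_u,\hat v_{u'}\rangle|\le2\gamma+\zeta+(e_u+e_{u'})\sqrt{2+\zeta}+e_ue_{u'}.$$
After clipping the inner products to $[-1,1]$, the error is thus at most $h_u+h_{u'}$, where
$$h_u=\min\big\{2,\ \gamma+\zeta/2+e_u\sqrt{2+\zeta}+e_u^2/2\big\}.$$
By Cauchy–Schwarz, $\mathbb E\sum_uh_u=O(\gamma n)$.

Finally, choose a uniformly random copy $u(a)$ of each index $a$. Output the corresponding submatrix of clipped inner products, and set $h_a^\circ=h_{u(a)}$. Since $w_a/\lceil nw_a\rceil\le1/n$, we have $\mathbb E\langle w,h^\circ\rangle\le\frac1n\mathbb E\sum_uh_u=O(\gamma)$. ∎

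### 5.2 Algorithm

The vector $h^\circ$ is not private, so the algorithm samples a substitute for it. Let $C_3=C_2+4$ and $M=100C_3J\Delta/\gamma$.

> **Algorithm 2** (gram-release). Let $F^0=F$, and give every index weight 1. For $j=1,\dots,J$:
>
> 1. Let $w$ be the normalized weights. Apply Lemma 5.1 to $F^{j-1}$ and $w$ to obtain $Y^j$.
> 2. Define
> $$\mathrm{viol}_j(X,h)=\max_{a,b}\big(|X_{ab}-Y^j_{ab}|-h_a-h_b\big)_+,$$
> $$S_j(h)=\max_{X\in K}\big[F^{j-1}(X)-M\,\mathrm{viol}_j(X,h)\big]-\frac\Delta\gamma\langle w,h\rangle.$$
> Sample $h^j\in[0,2]^n$ with density proportional to $\exp(\varepsilon_1S_j/2)$.
> 3. Set $F^j=F^{j-1}-M\,\mathrm{viol}_j(\cdot,h^j)$.
> 4. Call $a$ *bad in round $j$* if $h_a^j>100C_3\gamma$. Double the weights of the bad indices.
>
> For each pair $(a,b)$, find a round $j$ in which neither index is bad, and output $Y^j_{ab}$ rounded toward zero to a multiple of $\gamma$. If there is no such round, output 0 for that entry.

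### 5.3 Privacy and Accuracy Analysis

Given the earlier outputs, $F^j$ differs from $F$ by a public concave function, so it is again a score. The function $S_j$ has sensitivity 1. It is concave because $\mathrm{viol}_j$ is jointly convex. Each round is therefore $2\varepsilon_1$-DP, and Algorithm 2 is $\varepsilon/2$-DP.

For accuracy, condition on the first $j-1$ rounds. The pair $(X',h^\circ)$ from Lemma 5.1 has zero violation, so
$$\mathbb E\max S_j\ge\max F^{j-1}-3\Delta-C_2\Delta.$$
By Fact 3.2, sampling $h^j$ loses at most $2n/\varepsilon_1\le\Delta$ more in expectation. Also, $S_j(h^j)=\max F^j-(\Delta/\gamma)\langle w,h^j\rangle$. Hence
$$\mathbb E\Big[\big(\max F^{j-1}-\max F^j\big)+\frac\Delta\gamma\langle w,h^j\rangle\Big]\le C_3\Delta.\tag{6}$$
Both terms inside the expectation are nonnegative, so each has expectation at most $C_3\Delta$.

*Every pair is covered.* By (6) and Markov's inequality, the bad indices carry at most a $1/100$ fraction of the weight in expectation. The final total weight thus has expectation at most $n(1.01)^J$. An index that is bad in at least $J/2$ rounds has weight at least $2^{J/2}$. Such an index exists with probability at most $n(1.01/\sqrt2)^J\le1/100$. If there is none, every pair has a round in which neither index is bad.

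*One matrix explains all rounds.* Summing (6) and applying Markov's inequality, with probability at least $0.99$ we have
$$\max F^J\ge\max F-100C_3J\Delta.$$
Let $X$ maximize $F^J$. Then
$$F(X)-M\sum_j\mathrm{viol}_j(X,h^j)\ge\max F-100C_3J\Delta.$$
It follows that $F(X)\ge\max F-100C_3J\Delta$ and that every violation is at most $\gamma$.

When both events hold, every output entry is within $(200C_3+2)\gamma$ of the corresponding entry of $X$. The loss in score is
$$O(J\Delta)=O\!\left(\frac{nJ^2rT^4\ln^3n}{\gamma^6\varepsilon}\right)=O\!\left(\frac{n\log^{10}(n/\gamma)}{\gamma^8\varepsilon}\right).$$

### 5.4 Runtime Analysis

We use two standard algorithmic results. A convex function with an approximate evaluation oracle can be minimized over an explicit convex body, to $b$ bits, in polynomial time [GLS88]. A density proportional to $e^S$ on a cube of side $B$ in $\mathbb R^n$, with $S$ concave and $\ell$-Lipschitz, can be sampled to total variation error $\delta$ with $\mathrm{poly}(n,\ell B,\log(1/\delta))$ evaluations of $S$ and operations [LV06].

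*Evaluating the densities.* Let $\varphi$ be an explicit convex function that is Lipschitz on the box $\{\|X\|_\infty\le1\}$. By convex duality,
$$\max_K(F-\varphi)=\min_Y\Big\{\max_{X\in K}\big[F(X)+\langle Y,X\rangle\big]+\max_{\|X\|_\infty\le1}\big[-\langle Y,X\rangle-\varphi(X)\big]\Big\},$$
and $Y$ can be bounded by the Lipschitz constant of $\varphi$. Since $F$ is efficient, this evaluates $S_j$ and $\Phi$ in every round, with all accumulated penalties included in $\varphi$. Two further convex optimizations evaluate $V_c$ and $U_t$.

*Sampling.* The function $S_j$ is concave on a cube, with a polynomially bounded Lipschitz constant. By the proof of Lemma 4.5, $U_t$ is $\kappa_t/2$-strongly convex and has an $O(\kappa_t)$-Lipschitz gradient. We also have $E_c(0)=0$ and $E_c(x)\ge\frac12x^\top Qx$, with $Q\succeq\lambda I/\sqrt{2n}$. So on every dataset, all but $\delta$ of the mass of each step lies in a cube whose side is polynomial in $n$, $1/\gamma$, $1/\varepsilon$ and $\log(1/\delta)$.

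Round each $g_\ell$, $y_t$ and $h^j$ to an exponentially fine grid as soon as it is drawn, rounding $h^j$ upward. This preserves privacy. By Fact 3.3(b) and Lemma 4.5, its effect on the accuracy bounds is negligible. The rounded algorithm can then be simulated on every dataset, to total variation error $\delta$, in time polynomial in $\log(1/\delta)$ and the other parameters.

*Restoring pure privacy.* The output lies in a grid of $N\le(2/\gamma+1)^{n^2}$ matrices. With probability $1/100$, replace it by a uniformly random element of this grid. Under exact sampling, every output now has probability at least $1/(100N)$.

Choose $\delta=\varepsilon/(800N)$. The simulation then changes each output probability by a factor in $[1-\varepsilon/8,\,1+\varepsilon/8]$. The exact algorithm is $\varepsilon/2$-DP, so the simulated one is $\varepsilon$-DP. It runs in polynomial time and fails with probability at most $0.03+\delta<0.05$. This completes the proof of Theorem 1.3. ∎

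## 6 Approximation Algorithms to Private Algorithms

### 6.1 A Black-Box Reduction

Let $\mathcal C$ be a public set of $\mathrm{poly}(n)$ possible records. Each $C\in\mathcal C$ assigns an efficiently computable payoff $P_C(z)\in[0,1]$ to every solution $z$. A dataset is a multiset of $m$ records.

A *Gram relaxation* consists of a set $K$ as in Definition 1.2 and efficiently computable concave functions $f_C$ on matrices, with three properties.

- Each $f_C$ is $\ell$-Lipschitz in $\|\cdot\|_\infty$ and takes values in $[0,1]$ on $K$.
- For every solution $z$, some $X\in K$ has $f_C(X)\ge P_C(z)$ for all $C$.
- The score $F_D=\sum_{C\in D}f_C$ is efficient.

**Theorem 6.1.** *Fix constants $\ell$, $a\ge0$, $b$ and $\eta>0$, and a Gram relaxation. Suppose that a polynomial-time algorithm, given any probability vector $w$ on $\mathcal C$, returns a solution $z$ with*
$$\mathbb E\sum_Cw_CP_C(z)\ge a\max_{X\in K}\sum_Cw_Cf_C(X)+b.$$
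*Then for $\varepsilon\in(0,1]$ there is an $\varepsilon$-DP algorithm, running in time $\mathrm{poly}(m,n,1/\varepsilon)$, that with probability at least $0.9$ returns a solution of total payoff at least*
$$a\,\mathrm{OPT}+(b-\eta)m-O(n\log^{10}n/\varepsilon).$$

*Proof.* Apply Theorem 1.3 to $F_D$, with budget $\varepsilon/2$ and a small constant $\gamma$. Suppose it succeeds, with output $Y$ and witness $X$. The numbers $\theta_C=f_C(Y)-\ell\gamma$ are public and satisfy
$$f_C(X)-2\ell\gamma\le\theta_C\le f_C(X).$$

For any $w$, running the given algorithm repeatedly and keeping the best answer yields, with high probability, a solution $z$ with
$$\sum_Cw_C\big(P_C(z)-a\theta_C-b\big)\ge-\gamma.$$
The terms in parentheses are bounded by a constant. Run multiplicative weights [AHK12] over $\mathcal C$ against this oracle for $N'=O(\log|\mathcal C|/\gamma^2)$ rounds. With probability at least $0.98$, this produces $z_1,\dots,z_{N'}$ such that
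$$\frac1{N'}\sum_iP_C(z_i)\ge a\theta_C+b-2\gamma\qquad\text{for every }C\in\mathcal C.$$
This step does not access the dataset.

Summing over the records of $D$, some $z_i$ has total payoff at least
$$aF_D(X)+(b-2\gamma-2a\ell\gamma)m.$$
Select among the $z_i$ by the exponential mechanism with budget $\varepsilon/2$. With probability at least $0.98$, this loses $O(\log(2N')/\varepsilon)$. Finally, use $\max F_D\ge\mathrm{OPT}$ and take $\gamma\le\eta/(2+2a\ell)$. ∎

### 6.2 Proof of Theorem 1.4

Index matrices by a symbol $0$ and by pairs $(i,s)\in[n]\times[q]$. A distribution $\pi$ over assignments to a set of variables has a *moment matrix* $M_\pi$. This is the second-moment matrix of the constant 1 and the indicators $\mathbf 1[z_i=s]$.

The basic SDP chooses $X\succeq0$ and, for each constraint of the instance, a distribution on its variables whose moment matrix is the corresponding block of $X$. It maximizes the weighted expected payoff. We use the following result.

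**Theorem 6.2** (Raghavendra and Steurer [RS09]). *For every $\Lambda$ and $\eta'>0$, there is a polynomial-time algorithm that, on every weighted instance, finds an assignment of value at least $\mathrm{Gap}_\Lambda(\mathrm{sdp}-\eta')-\eta'$.*

*The relaxation.* To make the feasible set independent of the data, let $K\subseteq\mathcal E_{qn+1}$ consist of the positive semidefinite $X$ whose block on *every* set of at most $k$ variables is a moment matrix. For a record $C$, the function
$$Z\mapsto\max\{\mathbb E_\pi P_C:M_\pi=Z\}$$
is concave and piecewise linear on a polytope. It is therefore $\ell$-Lipschitz for some $\ell=\ell(\Lambda)$. Writing $X|_C$ for the block of $X$ on the variables of $C$, define
$$f_C(X)=\max_\pi\big[\mathbb E_\pi P_C-\ell\,\|M_\pi-X|_C\|_\infty\big].$$
This is a concave, $\ell$-Lipschitz extension of that function.

Maximizing $F_D$ plus a linear function over $K$ is a bounded SDP of polynomial size. The moment matrix of the uniform distribution lies in the relative interior of $K$. Hence the score is efficient, and we have a Gram relaxation. Its value is at most $\mathrm{sdp}$ on every weighted instance.

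*The ratio.* Since $\mathrm{Gap}_\Lambda(c)\ge\alpha_\Lambda c$, Theorem 6.2 satisfies the hypothesis of Theorem 6.1 with $a=\alpha_\Lambda$ and $b=-2\eta'$. A uniformly random assignment shows that $m=O_\Lambda(\mathrm{OPT})$. Taking the accuracy parameters small enough absorbs the terms proportional to $m$ into $\eta\,\mathrm{OPT}$.

*The gap curve.* The function $\mathrm{Gap}_\Lambda$ is nondecreasing. It is also convex, since both $\mathrm{opt}$ and $\mathrm{sdp}$ average under weighted disjoint unions. We may assume that $\eta\le1$ and that some instance has $\mathrm{opt}\ge c$, so that $\mathrm{Gap}_\Lambda(c)\le1$.

Then $\mathrm{Gap}_\Lambda$ has a supporting line $t\mapsto at+b_0$ at $c-\eta$, with $0\le a\le1/\eta$. With $\eta'=\eta^2$, Theorem 6.2 satisfies the hypothesis of Theorem 6.1 with this $a$ and $b=b_0-2\eta$. When $\mathrm{OPT}\ge cm$, the payoff is at least
$$(ac+b_0-3\eta)m-O(n\log^{10}n/\varepsilon).$$
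Since $ac+b_0\ge\mathrm{Gap}_\Lambda(c-\eta)$, replacing $\eta$ by $\eta/3$ finishes the proof. ∎

## 7 Lower Bounds

A packing argument shows that the dependence on $n/\varepsilon$ is necessary, even when a multiplicative loss and unlimited time are allowed. The argument is standard; compare [DLM+26].

**Proposition 7.1.** *Let $n$ be even, $\varepsilon\le1/100$ and $m=\lfloor n/(100\varepsilon)\rfloor$. For every $\varepsilon$-DP algorithm, there is a bipartite multigraph with $n$ vertices and $m$ edges on which the algorithm cuts at least $0.65m$ edges with probability at most $3e^{-n/100}$.*

*Proof.* Draw a uniformly random balanced $x\in\{\pm1\}^n$. Let $D$ consist of $m\ge n$ independent, uniformly random edges across this bipartition.

Fix a cut $z\in\{\pm1\}^n$. Given $x$, it cuts each edge with probability at most $\frac12+\frac12(\langle x,z\rangle/n)^2$. Hoeffding's inequality for sampling without replacement gives
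$$\Pr[|\langle x,z\rangle|\ge0.3n]\le2e^{-n/50}.$$
Outside this event, each edge is cut with probability at most $0.545$. Then $z$ cuts at least $0.65m$ edges with probability at most $e^{-m/50}$.

The output on the empty dataset is independent of $D$, so it cuts at least $0.65m$ edges of $D$ with probability at most $3e^{-n/50}$. By group privacy, running the algorithm on $D$ increases this probability by a factor of at most $e^{\varepsilon m}\le e^{n/100}$. Some fixed $D$ therefore satisfies the claim. ∎

Since $\mathrm{OPT}=m$ here, any fixed ratio above $0.65$ for Max-Cut requires additive error $\Omega(n/\varepsilon)$. Applying the reduction of Section 6.1 to the Goemans–Williamson algorithm transfers this bound to the loss in Theorem 1.3, for sufficiently small constant $\gamma$ and sufficiently small $\varepsilon$.

## References

[AHK12] S. Arora, E. Hazan, S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing*, 2012.

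[ALO15] Z. Allen-Zhu, Z. Liao, L. Orecchia. Spectral sparsification and regret minimization beyond matrix multiplicative updates. STOC 2015.

[BST14] R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: efficient algorithms and tight error bounds. FOCS 2014.

[CCSW22] Y. Chen, S. Chewi, A. Salim, A. Wibisono. Improved analysis for a proximal algorithm for sampling. COL 2022.

[CSS26] H. Chen, D. N. Sridharan, D. Steurer. Pure privacy for structured problems in polynomial time. arXiv:2612.34609.

[CV02] R. Carr, S. Vempala. Randomized metarounding. *Random Structures & Algorithms*, 2002.

[DLM+26] P. Dharangutte, J. Liu, P. Manurangsi, A. Rafiey, P. Vajanopath, Z. Zou. The price of privacy for approximating Max-CSP. arXiv:2602.09273.

[DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.

[DNT14] C. Dwork, A. Nikolov, K. Talwar. Using convex relaxations for efficiently and privately releasing marginals. SoCG 2014.

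[DRV10] C. Dwork, G. Rothblum, S. Vadhan. Boosting and differential privacy. FOCS 2010.

[EKKL20] M. Eliáš, M. Kapralov, J. Kulkarni, Y. T. Lee. Differentially private release of synthetic graphs. SODA 2020.

[GLS88] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[GRU12] A. Gupta, A. Roth, J. Ullman. Iterative constructions and private data release. TCC 2012.

[GW95] M. Goemans, D. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *JACM*, 1995.

[HKM22] S. B. Hopkins, G. Kamath, M. Majid. Efficient mean estimation with pure differential privacy via a sum-of-squares exponential mechanism. STOC 2022. arXiv:2111.12981.

[HKMN23] S. B. Hopkins, G. Kamath, M. Majid, S. Narayanan. Robustness implies privacy in statistical estimation. STOC 2023.

[LM26] C. Liu, B. Meng. Tight bounds for differentially private cut release. arXiv:2611.19538.

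[LST21] Y. T. Lee, R. Shen, K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. COLT 2021.

[LV06] L. Lovász, S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. FOCS 2006.

[MT07] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS 2007.

[OV00] F. Otto, C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *Journal of Functional Analysis*, 2000.

[Rag08] P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? STOC 2008.

[RS09] P. Raghavendra, D. Steurer. How to round any CSP. FOCS 2009.

[Tal96] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 1996.
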